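# A short proof of quantum cluster assignment

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lloyd, Mohseni and Rebentrost showed that a quantum computer can estimate the distance from an $N$-dimensional vector to the mean of $M$ others, to accuracy $\epsilon$, in time $O(\epsilon^{-1}\log MN)$. Existing proofs encode the distance in a probability and then invoke the amplitude estimation theorem. This paper proves the result outright, including the factor $\epsilon^{-1}$, from three short identities and the triangle inequality. No rotation angle or distribution of outcomes has to be computed.

A basic way to classify a vector is to give it the label of the cluster with the nearest mean. Lloyd, Mohseni and Rebentrost [1] showed how to do this in logarithmic time, given quantum access to the data. Later work includes nearest-neighbor classifiers [2], quantum $k$-means [3-4], and classical algorithms that are only polynomially slower when given comparable sampling access [5-6]. Our subject is the quantum running time, which is the main theorem of [1] and is restated as Theorem 5 of [5].

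The argument in [1] combines a swap test, Hamiltonian simulation, and quantum counting. The simplest later route we know is that of Wiebe, Kapoor and Svore [2], who encode the distance by a linear combination of unitaries. A similar route has recently been taken for kernel sums [7]. In each case the factor $\epsilon^{-1}$ is imported from amplitude estimation [8], and the proof of that theorem is most of the work.

This paper gives a complete proof that does not need that theorem. The idea is as follows. Grover's inversion about the mean [9] moves a state holding the data by exactly the distance we want, up to a known scale. Store the successive Grover iterates alongside a clock. On the resulting state, shifting the clock has nearly the same effect as iterating once more. So the distance can be read off by measuring how far the shift moves the clock.

The circuit is built from known parts. The encoding is essentially that of [1-2], and the controlled iterates are those of [8]. The clock state is, up to phases, the sine window of [10-11], prepared much as in [12]. Wang [13] observed that an amplitude can be estimated as cheaply as its square. Our contribution is the analysis.

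*Data preparation and pre-processing:*

Let $\vec u,\vec v_1,\ldots,\vec v_M\in\mathbb C^N$ have lengths at most a known number $R$. Such a bound is also needed in [1], to choose the simulation time. Write $|x\rangle=\vec x/|\vec x|$, with any unit vector allowed when $\vec x=0$.

As in [1], the following operations take time $O(\log MN)$ and act on $O(\log MN)$ qubits: preparing the uniform superposition of the labels $j$, preparing $|u\rangle$, preparing $|v_j\rangle$ conditioned on $j$, and looking up a length. Any pre-processing is part of the preparation, and work qubits are part of the register being prepared. These operations can be inverted and controlled, as quantum counting also requires. Arithmetic and rotations by stored angles are treated as exact elementary steps. The Fourier transform on $T=2^n$ points takes $O(\log^2T)$ gates [14].

Adjoining a flag qubit and rotating it gives the unit vector
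$$|\tilde x\rangle=\frac{\vec x}{R}\otimes|0\rangle+\sqrt{1-\frac{|\vec x|^2}{R^2}}\;|x\rangle\otimes|1\rangle .$$
To reflect about a state that we can prepare, we undo the preparation, reflect about the all-zero state, and redo the preparation.

Accuracy in [1] is measured on the scale $Z=|\vec u|^2+(1/M)\sum_j|\vec v_j|^2$. We say that we have *weighted access* if, in addition, $Z>0$ is known and the state proportional to $\sum_j|\vec v_j|\,|j\rangle$ can be prepared at the same cost.

*Supervised cluster assignment:*

Let $\bar v=(1/M)\sum_j\vec v_j$ and $D=|\vec u-\bar v|$.

**Theorem.** *Let $0<\epsilon,\delta\le1/2$. In time $O(\epsilon^{-1}\log(1/\delta)\log MN)$, a quantum computer can output a number $\hat D$ such that $|\hat D-D|\le\epsilon R$ with probability at least $1-\delta$. With weighted access, $R$ can be replaced by $\sqrt{Z/2}$.*

Running the algorithm on two clusters assigns $\vec u$ correctly, with probability at least $1-2\delta$, whenever the two distances differ by more than $2\epsilon R$.

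The theorem contains the estimate of $D^2$ in [1]. Since $D\le\sqrt{2Z}$, an error $e\le\sqrt Z$ in $D$ gives an error of at most $4e\sqrt Z$ in $D^2$. With weighted access we therefore obtain $D^2$ to within $4\epsilon Z$. Without it, the same accuracy costs a further factor $O(R/\sqrt Z)$, which is constant for unit vectors. That factor is implicit in [1], where the simulation produces the weighted state with probability $O(Z/R^2)$.

*Proof.* First, express the distance as a displacement. On a label, a qubit, and a flagged vector, prepare
$$|\psi\rangle=\frac1{\sqrt{2M}}\sum_j|j\rangle\big(\,|0\rangle|\tilde u\rangle-|1\rangle|\tilde v_j\rangle\,\big).$$
Let $P$ project the first two registers onto their uniform superposition $|s\rangle$, and the flag onto $|0\rangle$. Then
$$P|\psi\rangle=|s\rangle\otimes\frac{\vec u-\bar v}{2R}\otimes|0\rangle.\tag{1}$$

Put $F=1-2P$ and $G=F\,(2|\psi\rangle\langle\psi|-1)$. We have $G|\psi\rangle=F|\psi\rangle$ and $G^\dagger|\psi\rangle=2\langle\psi|F|\psi\rangle|\psi\rangle-F|\psi\rangle$. Adding these gives
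$$(2-G-G^\dagger)|\psi\rangle=4\langle\psi|P|\psi\rangle\,|\psi\rangle=(D/R)^2|\psi\rangle.\tag{2}$$
For any unitary $U$, define its displacement to be $\Delta_U=(2-U-U^\dagger)^{1/2}$. It acts as $|1-\lambda|$ wherever $U$ acts as $\lambda$. Equation (2) says that $\Delta_G|\psi\rangle=(D/R)|\psi\rangle$.

Second, adjoin a clock with states $t=0,\ldots,T-1$, where $T$ is the least power of two with $T\ge10/\epsilon$. Let $\omega=e^{2\pi i/T}$. The shift $S|t\rangle=|t-1\bmod T\rangle$ acts as $\omega^y$ on the Fourier state $|f_y\rangle=T^{-1/2}\sum_t\omega^{yt}|t\rangle$. Start the clock in $(|f_0\rangle-|f_1\rangle)/\sqrt2$ and apply $G^t$ conditioned on $t$, obtaining
$$|\Psi\rangle=\sum_{t=0}^{T-1}g_t\,|t\rangle\,G^t|\psi\rangle,\qquad g_t=\frac{1-\omega^t}{\sqrt{2T}}.$$
Because $g_0=g_T=0$, the shift produces no boundary term, and
$$(S-G)|\Psi\rangle=\sum_{t=0}^{T-1}(g_{t+1}-g_t)\,|t\rangle\,G^{t+1}|\psi\rangle.\tag{3}$$
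These $T$ terms are orthogonal, and each has squared norm $|1-\omega|^2/(2T)$. Hence $\|(S-G)\Psi\|^2\le2\pi^2/T^2\le\epsilon^2/4$.

Third, measure $R\Delta_S$. That is, measure the clock in the Fourier basis and output $\hat D=R\,|1-\omega^y|$. Since $\Delta_G$ commutes with $G$, equation (2) gives $\Delta_G|\Psi\rangle=(D/R)|\Psi\rangle$. Therefore
$$\frac{\mathbb E\,(\hat D-D)^2}{R^2}=\|(\Delta_S-D/R)\Psi\|^2=\|(\Delta_S-\Delta_G)\Psi\|^2\le\|(S-G)\Psi\|^2\le\frac{\epsilon^2}{4}.\tag{4}$$
For the first inequality, note that $S$ and $G$ act on different registers and so have a common orthonormal eigenbasis. In that basis it is, entry by entry, the triangle inequality $\big|\,|1-z|-|1-\lambda|\,\big|\le|z-\lambda|$.

By (4) and Markov's inequality, the error exceeds $\epsilon R$ with probability at most $1/4$. The median of $O(\log(1/\delta))$ runs reduces this to $\delta$. Each run uses one preparation of $|\psi\rangle$, two Fourier transforms, and $T-1$ controlled applications of $G$, so it takes time $O(\epsilon^{-1}\log MN)$.

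With weighted access, omit the flag and replace $|s\rangle$ in the definition of $P$ by
$$\frac1{\sqrt{MZ}}\sum_j|j\rangle\big(\,|\vec u|\,|0\rangle+|\vec v_j|\,|1\rangle\,\big).$$
To prepare this state, rotate the qubit and then, according to its value, prepare the uniform or the weighted superposition of labels. Equation (1) now holds with $\sqrt{2Z}$ in place of $2R$, and the rest is unchanged. ∎

*Unsupervised quantum learning:*

Reference [1] also proposes an adiabatic method for preparing the state
$$|\chi\rangle=\frac1{\sqrt M}\sum_j|c_j\rangle|j\rangle,$$
where $c_j$ is the cluster that Lloyd's $k$-means algorithm assigns to $\vec v_j$. Its estimated cost is $O(\epsilon^{-1}k\log kMN)$. As noted in [6], this running time was not proved. We do not prove it either, because it is false without a separation assumption: there are inputs with $k=2$ that require $\Omega(\sqrt M)$ queries.

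With separation, the theorem gives that cost for one re-clustering step. Suppose that the uniform superposition of the labels in each of $k$ current clusters can be prepared, conditioned on the cluster, in time $O(\log kMN)$. This holds for single seeds and for stored lists. Suppose also that each $\vec v_j$ is nearer to the mean of one cluster $c_j$ than to every other mean by more than $\gamma R$, for a known $0<\gamma\le1$. Then $|\chi\rangle$ can be prepared to within $\epsilon\le 1/2$ in norm in time
$$O\big(\gamma^{-1}k\log(1/\epsilon)\log kMN\big).\tag{5}$$
The construction and the counterexample are in the supplementary material.

*Extension to nonlinear metrics:*

The theorem also applies to the tensor powers $\vec u^{\otimes q}$ and $\vec v_j^{\otimes q}$, which have lengths at most $R^q$ and take $q$ preparations each. It gives the distance to the mean in this polynomial feature space to within $\epsilon R^q$, with bounded error probability, in time $O(\epsilon^{-1}q\log MN)$.

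*Discussion:*

Written out in full, the proof through [2] and [8] continues for four more stages after the encoding (1). It diagonalizes the Grover operator on an invariant plane, with separate degenerate cases. It computes the distribution of the Fourier measurement. It bounds the weight of that distribution near the true angle. Finally, it converts an error in the angle into an error in the probability. The sine-window analyses [10-11] treat the middle two stages for a single phase, and the quadratic form in $g_t$ that comes from (3) is essentially the cost they minimize. Methods that avoid the Fourier transform, such as [15], instead need a schedule of experiments at many scales.

Here the four stages are replaced by (2), (3) and (4). The saving comes from comparing two operators on one state. The distance is already an eigenvalue of $\Delta_G$, and the output is already a measurement of $\Delta_S$, so the error is at most the difference between $S$ and $G$ on that state. The same calculation covers every value of $D$ and bounds the mean squared error of a single run.

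*References:*

[1] S. Lloyd, M. Mohseni, P. Rebentrost, 'Quantum algorithms for supervised and unsupervised machine learning,' arXiv: 1307.0411.

[2] N. Wiebe, A. Kapoor, K.M. Svore, *Quant. Inf. Comput.* **15**, 318 (2015); arXiv: 1401.2142.

[3] I. Kerenidis, J. Landman, A. Luongo, A. Prakash, 'q-means: A quantum algorithm for unsupervised machine learning,' *Advances in Neural Information Processing Systems* **32**, 4134 (2019).

[4] A. Cornelissen, J.F. Doriguello, A. Luongo, E. Tang, 'Do you know what q-means?' arXiv: 2308.09701.

[5] E. Tang, *Phys. Rev. Lett.* **127**, 060503 (2021); arXiv: 1811.00414.

[6] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang, arXiv: 1910.06151, Section 4.2.

[7] E. Gil-Fuster, S. Shin, S. Jerbi, J. Eisert, M.J. Kramer, 'Optimal algorithmic complexity of inference in quantum kernel methods,' arXiv: 2604.15214.

[8] G. Brassard, P. Høyer, M. Mosca, A. Tapp, *Contemp. Math.* **305**, 53 (2002), Theorem 12; arXiv: quant-ph/0005055.

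[9] L.K. Grover, *Phys. Rev. Lett.* **79**, 325 (1997).

[10] A. Luis, J. Peřina, *Phys. Rev. A* **54**, 4564 (1996); V. Bužek, R. Derka, S. Massar, *Phys. Rev. Lett.* **82**, 2207 (1999).

[11] W. van Dam, G.M. D'Ariano, A. Ekert, C. Macchiavello, M. Mosca, *Phys. Rev. Lett.* **98**, 090501 (2007); arXiv: quant-ph/0609160.

[12] G. Rendon, T. Izubuchi, Y. Kikuchi, 'Effects of cosine tapering window on quantum phase estimation,' arXiv: 2110.09590.

[13] Q. Wang, 'Optimal trace distance and fidelity estimations for pure quantum states,' arXiv: 2408.16655.

[14] M.A. Nielsen, I.L. Chuang, *Quantum Computation and Quantum Information*, Cambridge University Press, Cambridge (2000).

[15] S. Aaronson, P. Rall, 'Quantum approximate counting, simplified,' arXiv: 1908.10846.

[16] U. Feige, P. Raghavan, D. Peleg, E. Upfal, *SIAM J. Comput.* **23**, 1001 (1994).

[17] C.H. Bennett, E. Bernstein, G. Brassard, U. Vazirani, *SIAM J. Comput.* **26**, 1510 (1997).

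*Supplementary material:*

Nothing here is needed for the theorem. We first prove (5), using the noisy tournament of [16] and the uncomputation argument of [17]. Related constructions of $|\chi\rangle$ appear in [3-4].

Fix $j$ and hold a knockout tournament among the $k$ clusters. To compare two clusters, estimate the distances from $\vec v_j$ to their means to within $\gamma R/2$, taking $\delta=1/8$. Cluster $c_j$ wins any such comparison with probability at least $3/4$. Decide each match in round $i\ge1$ by the majority of $O(i+\log(1/\epsilon))$ comparisons, so that $c_j$ loses in that round with probability at most $2^{-i}\epsilon^2/2$. Then $c_j$ wins the tournament with probability $p_j\ge1-\epsilon^2/2$. The total number of comparisons is
$$\sum_{i\ge1}O\big(k\,2^{-i}(i+\log(1/\epsilon))\big)=O(k\log(1/\epsilon)),\tag{S1}$$
and each takes time $O(\gamma^{-1}\log kMN)$.

Now run the tournament on the uniform superposition of $j$, with all measurements deferred. Copy the winner into a fresh register and undo the tournament. In branch $j$, the amplitude for the label $c_j$ with a clean work space is exactly $p_j$. The result thus has overlap $(1/M)\sum_jp_j\ge1-\epsilon^2/2$ with $|\chi\rangle|0\rangle$, and so lies within $\epsilon$ of it. This proves (5).

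To see that separation is needed, take $M=3m$ points on a line: $m$ at $1$, $m$ at $2$, and $m$ at $4+2/m$. Start Lloyd's algorithm from one seed at $1$ and one at $2$. Allow at most one point of the first group, other than the seed, to be flipped to $-1$.

The first assignment separates the first group from the other two. The second cluster then has mean $3+1/m$. If a point was flipped, the first cluster has mean $1-2/m$, and the assignment is stationary. If none was flipped, the first cluster has mean $1$, so the middle group joins it, and that assignment is stationary.

Measuring the label of the final state $|\chi\rangle$ therefore gives the first cluster with probability $1/3$ in one case and $2/3$ in the other. A constant number of copies, each accurate to $1/10$, reveals whether a point was flipped. The lengths are the same in all these inputs, so each access to the data can be simulated with $O(1)$ queries to the $m-1$ unknown signs. Deciding with bounded error whether $n$ bits are all zero or contain a single one takes $\Omega(\sqrt n)$ quantum queries [17]. Preparing $|\chi\rangle$ therefore takes $\Omega(\sqrt M)$ queries.
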